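# The Approximation Threshold of Revenue-maximizing Spatial Pricing in a Congested Ride-sourcing Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a transportation network company (TNC) can maximize revenue in polynomial time in the spatial pricing model of Afifah and Guo, with matching time ignored and linear demand truncated at zero. In that model, the prices that balance supply and demand solve a convex program, whereas revenue maximization was left as a bi-level problem. Suppose that demand vanishes at the same price in every zone and that no balancing price is negative. We show that adding one common markup to the balancing prices earns at least a fraction $1/(2e)$ of the optimal revenue. We then construct networks showing that no polynomial-time algorithm can guarantee a larger constant fraction unless P = NP. More generally, we find the exact threshold as a function of the lowest balancing price and of the spread of the prices at which demand vanishes. If negative balancing prices are allowed, no constant fraction can be guaranteed unless P = NP.

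*Keywords:* ride-sourcing, spatial pricing, traffic equilibrium, bi-level optimization, hardness of approximation

## 1. Introduction

A transportation network company (TNC) uses zone prices both to ration rides and to attract drivers. Relocating drivers share the roads with other traffic, so one price can affect travel times and driver supply across a city. Afifah and Guo (2020) model these effects as a Stackelberg game whose lower level combines logit relocation with Wardrop routing. When matching time is ignored, they show that a single convex program yields the unique prices that balance every zone.

Their reformulation does not cover a TNC that maximizes revenue. They solve that problem on a three-node network with a global mixed-integer solver, and observe that the two objectives give the same prices when demand and supply are comparable. This leaves two questions. How much revenue can be secured from the convex program on a general network? Could a different efficient method secure more?

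In this paper, we answer both questions in the worst case. Call the price at which a zone's demand vanishes its *choke price*. Let $P_{\min}$ and $P_{\max}$ be the smallest and largest choke prices. Consider markets in which $P_{\max}\le\omega P_{\min}$ and every balancing price is at least $\theta P_{\min}$, where $0\le\theta<1$. Define

$$
\alpha(\theta)=\begin{cases}\tfrac12e^{2\theta-1},&0\le\theta\le\tfrac12,\\[2pt] \theta,&\tfrac12\le\theta<1.\end{cases}\tag{1}
$$

We make three contributions, all for the model without matching time and with linear demand truncated at zero.

First, the balancing prices plus one common markup earn at least $\alpha(\theta)/\omega$ of the optimal revenue. The markup is found by a one-dimensional search that requires no further traffic assignment.

Second, guaranteeing any larger constant fraction is NP-hard, for all rational $\theta\in[0,1)$ and $\omega\ge1$. This is our main result. For $\theta\ge1/2$, it says that the unmodified prices of Afifah and Guo already have the best guarantee available in polynomial time, unless P = NP. The hard networks use Bureau of Public Roads (BPR) link times, passenger traffic with route choice, and highly price-sensitive drivers.

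Third, some condition on the balancing prices is necessary. Without one, guaranteeing any constant fraction is NP-hard, even if all zones have the same demand function.

Section 2 discusses related work. Section 3 states the model, and Section 4 presents the algorithm and the matching lower bound. Section 5 gives small examples, and Section 6 discusses implications and open questions. All proofs are in Appendix A.

## 2. Literature Review

Spatial pricing with strategic drivers has been studied under several objectives. Bimpikis et al. (2019) and Besbes et al. (2021) analyze profit-maximizing prices when travel costs do not depend on traffic. Ma et al. (2018) and Yu and Ma (2023) design prices for welfare. Banerjee et al. (2016) obtain approximation guarantees for shared vehicle systems, where vehicles do not choose their own locations. Li et al. (2020) compute spatial prices under a congestion charge and assess them against an upper bound from a relaxation. Zhao et al. (2022) prove that revenue-maximizing centralized dispatch is NP-hard, and that it becomes tractable when marginal revenues are nonincreasing. In our setting marginal revenue is already decreasing, and the difficulty comes from the response of drivers and other travelers.

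A second line of work turns market-clearing prices into prices with good revenue. Guruswami et al. (2005) do so with reserve prices in envy-free pricing. The closest antecedent of our algorithm is due to Anshelevich et al. (2015). They raise welfare-maximizing prices in a large market with log-concave inverse demand. They obtain a 1.88-approximation when all buyer types have the same peak value, and a logarithmic loss in the ratio of peak values otherwise. We borrow from them the use of that ratio as a parameter. Their seller controls supply, while a TNC can only attract it. Here the loss is linear in $\omega$, and we show that this is unavoidable. Our analysis of the markup uses an equalizing lottery over prices, a standard device in robust monopoly pricing (e.g., Bergemann and Schlag, 2008).

A third line concerns the complexity of optimizing over route choices. Roch et al. (2005) prove that revenue-maximizing toll setting is strongly NP-hard and give a logarithmic approximation. Roughgarden (2006) shows that keeping the entire network is an optimal approximation algorithm for network design with selfish users. Our conclusion is similar in spirit. In those problems, however, the leader tolls or deletes individual links, whereas a TNC prices only the drivers' destinations. We are not aware of an earlier approximation guarantee or hardness result for the revenue problem of Afifah and Guo (2020).

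## 3. Methodologies

### 3.1. Problem Settings and Key Assumptions

We use the model of Afifah and Guo (2020) without matching time. One TNC posts a price in each zone. The number of drivers at each origin is fixed, and drivers choose a zone and a route. Passenger trips have fixed origins and destinations and choose only a route.

We add one convention: demand is zero above the choke price. Read literally, a linear demand function would charge the TNC for a negative number of rides at such a price. The convention matters because our markup may price some zones out of the market.

All input data are rational. We write $y^+=\max\{y,0\}$.

### 3.2. Mathematical Modeling

#### 3.2.1. Traffic Modeling

The network $\mathcal G=(\mathcal N,\mathcal A)$ is directed and strongly connected, with driver nodes $\mathcal R$ and zones $\mathcal S$. Node $r$ holds $Q_r>0$ drivers, and $Q=\sum_rQ_r$. Link times have the BPR form $t_a(v)=t_a^0+t_a^1v^4$ with $t_a^0,t_a^1>0$.

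Given prices $\boldsymbol\rho$, the drivers at $r$ split among the zones in proportion to

$$\exp(\beta_{0,s}-\beta_1t_{rs}+\beta_2\rho_s),$$

where $\beta_1,\beta_2>0$ and $t_{rs}$ is the equilibrium travel time. All vehicles use shortest paths. The equilibrium link flows $\boldsymbol v$ and relocation flows $\boldsymbol q$ form the unique solution of

$$
\min\ C(\boldsymbol v,\boldsymbol q)-\sum_{r,s}\rho_sq_{rs},\tag{2}
$$

$$
C(\boldsymbol v,\boldsymbol q)=\frac{\beta_1}{\beta_2}\sum_a\int_0^{v_a}t_a(u)\,du+\frac1{\beta_2}\sum_{r,s}q_{rs}(\ln q_{rs}-1-\beta_{0,s}).
$$

The minimum is over nonnegative flows that route $\boldsymbol q$ and the passenger trips, with $\sum_sq_{rs}=Q_r$ (Evans, 1976; Afifah and Guo, 2020, Lemma 1). The supply in zone $s$ is $x_s(\boldsymbol\rho)=\sum_rq_{rs}>0$.

#### 3.2.2. TNC Behaviors

Demand in zone $s$ is $d_s(\rho_s)=b_s(P_s-\rho_s)^+$, with slope $b_s>0$ and choke price $P_s>0$. The *balancing prices* $\boldsymbol p$ satisfy $x_s(\boldsymbol p)=d_s(p_s)$ for all $s$. The revenue problem is

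$$
\Pi^*=\sup_{\boldsymbol\rho\in I^{\mathcal S}}\Pi(\boldsymbol\rho),\qquad \Pi(\boldsymbol\rho)=\sum_s\rho_s\min\{x_s(\boldsymbol\rho),d_s(\rho_s)\}.\tag{3}
$$

Afifah and Guo take $I=\mathbb R$. Our results hold for each of the three price ranges

$$I=\mathbb R,\qquad I=[0,\infty),\qquad I=[0,\tfrac32P_{\max}].\tag{4}$$

**Definition 1.** (market class) For $\theta\in[0,1)$ and $\omega\ge1$, the class $\mathcal M(\theta,\omega)$ consists of the instances with $P_{\max}\le\omega P_{\min}$ and $p_s\ge\theta P_{\min}$ for all $s$.

The case $\theta=0$ asks only that no zone needs to pay its riders in order to balance. The case $\omega=1$ allows zones of any size with a common choke price.

## 4. Solution Approach

### 4.1. Solution Approach: A Common Markup

We first collect the properties of the lower level that we need. For $H=\mathcal S$, part (iii) is the existence and uniqueness result of Afifah and Guo (2020).

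**Lemma 1.** (driver response)

(i) $\boldsymbol x(\boldsymbol\rho+\tau\boldsymbol 1)=\boldsymbol x(\boldsymbol\rho)$ for every real $\tau$.

(ii) $\|\boldsymbol x(\boldsymbol\rho)-\boldsymbol x(\boldsymbol\rho')\|_1\le\beta_2Q\|\boldsymbol\rho-\boldsymbol\rho'\|_\infty$.

(iii) For any $H\subseteq\mathcal S$ and any prices outside $H$, there are unique real prices on $H$ that balance every zone of $H$.

(iv) The vector $\boldsymbol p$, and $\Pi(\boldsymbol\rho)$ for rational $\boldsymbol\rho$, can be computed within $2^{-i}$ in time polynomial in $i$ and the input length.

**Proof.** See Appendix A. □

By part (i), a common markup moves no driver. It lowers demand in every zone, so for $\tau\ge0$,

$$\Pi(\boldsymbol p+\tau\boldsymbol 1)=\sum_sb_s(p_s+\tau)(P_s-p_s-\tau)^+.\tag{5}$$

This function is piecewise quadratic with at most $|\mathcal S|$ breakpoints.

> **Algorithm 1: Balance and Mark Up**
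>
> 1. Compute $\boldsymbol p$ from the convex program of Afifah and Guo (2020).
> 2. Maximize (5) over $\tau\in[0,P_{\min}/2]$ by examining each quadratic piece.
> 3. Return $\boldsymbol p+\tau\boldsymbol 1$.

**Theorem 1.** (revenue guarantee) On every instance in $\mathcal M(\theta,\omega)$, Algorithm 1 earns at least

$$\alpha(\theta)P_{\min}Q\ \ge\ \frac{\alpha(\theta)}{\omega}\,\Pi^*.$$

For $\theta\ge1/2$, the balancing prices themselves meet this bound. For every $\varepsilon>0$, prices in $I^{\mathcal S}$ earning at least $(\alpha(\theta)/\omega-\varepsilon)\Pi^*$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

**Proof.** See Appendix A. □

### 4.2. Limits of Any Solution Approach

Algorithm 1 searches a single line of prices, and its guarantee uses only the bound $\Pi^*\le P_{\max}Q$. Nevertheless, the guarantee cannot be improved.

**Theorem 2.** (matching lower bound) Fix rational $\theta\in[0,1)$ and $\omega\ge1$, a constant $\varepsilon>0$, and one of the price ranges (4). Unless P = NP, no polynomial-time algorithm finds prices earning at least

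$$\Big(\frac{\alpha(\theta)}{\omega}+\varepsilon\Big)\Pi^*$$

on every instance in $\mathcal M(\theta,\omega)$. This holds even if $\beta_{0,s}=0$ and $b_s=1$ for all $s$. In particular, for $\omega=1$ it holds with identical demand functions.

**Proof.** See Appendix A. □

The construction has three ingredients. The first is a profile of balancing prices for which every common markup performs poorly. Let $g(y)=y(1-y)$ on $[0,1]$ and $g(y)=0$ elsewhere. This function is 1-Lipschitz, symmetric about $1/2$, and unimodal.

**Lemma 2.** (least favorable price profile) For rational $\theta\in[0,1)$ and any $\delta>0$, there are rationals $\theta\le\pi_1\le\dots\le\pi_k<1$ such that

$$\sum_sg(\pi_s+\tau)\le(\alpha(\theta)+\delta)\sum_s(1-\pi_s)\qquad\text{for all }\tau\ge0.$$

**Proof.** See Appendix A. □

The second ingredient is a network on which zone-specific markups do no better than a common one. Place the zones along a one-way street that runs from expensive zones to cheap ones. Drivers from origin $r$ can reach each zone $s\le r$ at cost $\pi_s$, so their payoff there equals its markup. The TNC would like to mark up the cheap zones most, but doing so draws the drivers away from the expensive zones.

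**Lemma 3.** (one-way street) Let $0\le\pi_1\le\dots\le\pi_k<1$, $\boldsymbol\rho\in\mathbb R^k$ and $\gamma\ge0$. Put $\tau_s=\rho_s-\pi_s$ and $T_r=\max_{s\le r}\tau_s$. Let $q_{rs}\ge0$ satisfy $\sum_sq_{rs}\le1-\pi_r$, with $q_{rs}>0$ only if $s\le r$ and $\tau_s\ge T_r-\gamma$. Then

$$\sum_s\rho_s^+\min\Big\{\sum_rq_{rs},(1-\rho_s)^+\Big\}\le\max_{\tau\ge0}\sum_sg(\pi_s+\tau)+\gamma k(k+1).$$

**Proof.** See Appendix A. □

The third ingredient is a corridor at the end of the street. It has enough zones to employ almost every driver at almost the highest choke price. That revenue is available only while passenger traffic stays off the corridor. The TNC can influence this traffic through a small group of drivers who congest its alternative routes. We arrange that the corridor can be cleared exactly when a given Boolean formula is satisfiable.

The same construction shows that the condition on $\boldsymbol p$ cannot be dropped.

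**Corollary 1.** (unrestricted balancing prices) Fix one of the price ranges (4). Unless P = NP, no polynomial-time algorithm guarantees a positive constant fraction of $\Pi^*$ on all instances, even if all zones have the same demand function.

**Proof.** See Appendix A. □

## 5. Numerical Examples

The values in this section follow by direct arithmetic. For a common choke price, the threshold is as follows.

| $\theta$ | 0 | 0.1 | 0.25 | 0.4 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
| $\alpha(\theta)$ | 0.184 | 0.225 | 0.303 | 0.409 | 0.500 | 0.750 |

### 5.1. Three-node Network

The base case of Afifah and Guo (2020) has 50 drivers and two zones with demand $300-5\rho$. The reported balancing prices are 53.5 and 56.5. Both exceed half the choke price of 60, so Algorithm 1 adds no markup. The revenue is 2727.5, against the upper bound $60\times50=3000$. This certifies about 91% of the optimum without solving a bi-level problem.

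### 5.2. Two-zone Street

Keep the demand $300-5\rho$, and take the street of Lemma 3 with $\boldsymbol\pi=(0,3/4)$ and $\gamma=0$, which corresponds to deterministic driver choice. In these units, the origins hold 300 and 75 drivers, and the balancing prices $(0,45)$ earn 3375.

The best common markup is 30, which earns 4500. Marking up only the first zone would earn 7875 if drivers stayed in place, but it empties the second zone. By Lemma 3, no prices earn more than 4500. This is $0.2\,P_{\min}Q$, so two zones already come close to the bound $0.184\,P_{\min}Q$ of Theorem 1.

## 6. Discussion

We have determined the approximation threshold of revenue-maximizing spatial pricing in the model of Afifah and Guo without matching time. On $\mathcal M(\theta,\omega)$, their convex program followed by a common markup guarantees $\alpha(\theta)/\omega$, and no polynomial-time method guarantees a larger constant unless P = NP. Under that assumption, the revenue problem has no exact reformulation that can be built and solved in polynomial time.

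The results also bear on practice. A common markup leaves all relocation and link flows of the model at their balanced values, so the guarantee costs no congestion beyond that of balancing. It does reduce the number of rides. When drivers are scarce enough that $\theta\ge1/2$, the best worst-case guarantee requires no markup at all.

Several questions remain open. Our reduction uses passenger route choice, and we do not know the threshold when drivers are the only traffic or when travel times are constant. It also lets $\beta_2P_{\max}$ grow polynomially with the network, so a better ratio may be possible when this quantity is bounded. Finally, drivers in this model ignore the risk of remaining unmatched. With matching time, a common markup can change the distribution of supply, and a different analysis would be needed.

## Appendix A. Proofs

**Proof (Lemma 1).** (i) The shift changes the objective of (2) by the constant $-\tau Q$.

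(ii) By Pinsker's inequality, $\sum q_{rs}\ln q_{rs}$ is $(1/Q)$-strongly convex in the $\ell_1$ norm on nonnegative vectors of total mass $Q$. Hence, if $\boldsymbol q$ is optimal in (2), a feasible flow with relocation vector $\boldsymbol q'$ has objective gap at least

$$\|\boldsymbol q-\boldsymbol q'\|_1^2/(2\beta_2Q).\tag{A.1}$$

Adding this inequality for the optima at $\boldsymbol\rho$ and $\boldsymbol\rho'$ gives

$$\|\boldsymbol q-\boldsymbol q'\|_1^2\le\beta_2Q\,(\boldsymbol\rho-\boldsymbol\rho')\cdot(\boldsymbol x-\boldsymbol x').$$

The claim follows because $\|\boldsymbol x-\boldsymbol x'\|_1\le\|\boldsymbol q-\boldsymbol q'\|_1$.

(iii) Let $\Psi(\boldsymbol\rho)$ be the negative of the optimal value of (2). It is convex, and $\boldsymbol x(\boldsymbol\rho)$ is a subgradient. By (ii), this subgradient is continuous, so it is the gradient. The function $\Psi+\frac12\sum_{s\in H}b_s(P_s-\rho_s)^2$ is strongly convex in the prices on $H$. Its unique stationary point is characterized by $x_s=b_s(P_s-\rho_s)$ on $H$. Since $x_s>0$, this is the balance condition.

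(iv) The convex program of Afifah and Guo minimizes $C+\sum_s(x_s^2/(2b_s)-P_sx_s)$ over the flows of (2), where $x_s=\sum_rq_{rs}$. The added sum has gradient $-\boldsymbol p$ at $\boldsymbol x(\boldsymbol p)$, so the equilibrium flows at $\boldsymbol p$ solve it.

In this program and in (2), every flow variable may be capped at the total number of vehicles. Each then minimizes an explicit convex function over a rational polytope. The ellipsoid method does this to additive error $2^{-i}$ in time polynomial in $i$ and the input length (Grötschel et al., 1988). For this purpose, $q\ln q$ can be replaced by its tangent below an exponentially small threshold. The bound (A.1) holds for both programs and converts objective accuracy into accuracy of $\boldsymbol x$. We then obtain $p_s=P_s-x_s/b_s$ and $\Pi(\boldsymbol\rho)$. □

The next two proofs use the following identity, which is checked by differentiation:

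$$\int_0^y2e^{-2u}g(u)\,du=y^2e^{-2y}\qquad(0\le y\le1).\tag{A.2}$$

Equivalently, $\int_0^y2e^{2u}g(y-u)\,du=y^2$.

**Proof (Theorem 1).** At most $Q$ rides are sold, each at a price of at most $P_{\max}$. Thus $\Pi^*\le\omega P_{\min}Q$. Choose the unit of money so that $P_{\min}=1$. With $x_s=x_s(\boldsymbol p)$, equation (5) becomes

$$\Pi(\boldsymbol p+\tau\boldsymbol 1)=\sum_sx_s\phi_s(\tau),\qquad\phi_s(\tau)=(p_s+\tau)\Big(1-\frac{\tau}{P_s-p_s}\Big)^+.$$

Since $\phi_s(0)\ge\theta$, the case $\theta\ge1/2$ follows.

Let $\theta<1/2$, and put $\bar\tau=1/2-\theta$ and $\alpha=\alpha(\theta)=e^{-2\bar\tau}/2$. Draw $\tau$ from the distribution with mass $\alpha$ at $0$, density $2\alpha e^{2\tau}$ on $(0,\bar\tau)$, and mass $1/2$ at $\bar\tau$. The total mass is $\alpha e^{2\bar\tau}+1/2=1$. It suffices to show that $\mathbb E\phi_s(\tau)\ge\alpha$ for each $s$.

If $p_s\ge1$, the mass at $0$ gives this bound. Otherwise let $y=1-p_s\in(0,\bar\tau+1/2]$. Since $P_s\ge1$, we have $\phi_s(\tau)\ge g(y-\tau)/y$. If $y\le\bar\tau$, then (A.2) gives

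$$\mathbb Eg(y-\tau)=\alpha g(y)+\alpha y^2=\alpha y.$$

If $y=\bar\tau+w$ with $0<w\le1/2$, it gives

$$\mathbb Eg(y-\tau)=\alpha g(y)+\alpha(y^2-e^{2\bar\tau}w^2)+\tfrac12g(w)=\alpha y+\tfrac12w(1-2w)\ge\alpha y.$$

Hence some $\tau\in[0,1/2]$ earns at least $\alpha Q$.

For the running time, approximate $\boldsymbol p$ within $2^{-i}$, clip it to $[0,P_{\max}]$, and use it in steps 2 and 3. The output lies in each range (4). On $[0,\frac32P_{\max}]^{\mathcal S}$, both $\sum_s\rho_sd_s(\rho_s)$ and $\Pi$ have Lipschitz constants of polynomial bit length, by Lemma 1(ii). A polynomial value of $i$ therefore makes the loss at most $\varepsilon\alpha(\theta)Q\le\varepsilon\Pi^*$. □

**Proof (Lemma 2).** For $\theta\ge1/2$, take $k=1$ and $\pi_1=\theta$.

For $\theta<1/2$, let $\bar\tau=1/2-\theta$. Let $Y$ have density $2e^{-2y}$ on $(0,\bar\tau)$ and mass $e^{-2\bar\tau}$ at $\bar\tau+1/2=1-\theta$. Then

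$$\mathbb EY=\int_0^{\bar\tau}e^{-2y}\,dy+\tfrac12e^{-2\bar\tau}=\tfrac12.$$

For $0\le\tau\le\bar\tau$, put $w=\bar\tau-\tau$. By (A.2),

$$\mathbb Eg(Y-\tau)=e^{-2\tau}w^2e^{-2w}+e^{-2\bar\tau}\big(\tfrac14-w^2\big)=\tfrac14e^{-2\bar\tau}.$$

For $\tau>\bar\tau$, only the atom contributes, and it contributes at most the same amount. Thus $\mathbb Eg(Y-\tau)\le\alpha(\theta)\mathbb EY$ for all $\tau\ge0$.

Approximate $Y$ in $L^1$ by a variable that is uniform on a finite list of rationals $y_1\ge\dots\ge y_k$ in $(0,1-\theta]$. Because $g$ is 1-Lipschitz, the error is uniform in $\tau$. Set $\pi_s=1-y_s$, and use $g(\pi_s+\tau)=g(y_s-\tau)$. □

**Proof (Lemma 3).** Let $j$ be the largest index such that $T_j<0$ and either $j=k$ or $T_{j+1}>T_j+\gamma$. Put $j=0$ if there is none.

If $s\le j<r$, then $\tau_s\le T_j<T_r-\gamma$, so $q_{rs}=0$. If $s\le r\le j$, then $\rho_s^+\le\pi_s\le\pi_r$. The zones $s\le j$ therefore contribute at most

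$$\sum_{r\le j}\pi_r(1-\pi_r)=\sum_{r\le j}g(\pi_r+T_r^+).$$

If $s>j$ and $T_s<0$, then $s<k$ and $T_{s+1}\le T_s+\gamma$. Repeating this until a nonnegative term is reached shows that $T_s\ge-\gamma k$. If such a zone $s$, or any other zone $s>j$, receives flow, then $T_s-\gamma\le\tau_s\le T_s$. Hence $|\tau_s-T_s^+|\le\gamma(k+1)$. The zone contributes at most $g(\pi_s+\tau_s)$, so the total is at most

$$\sum_sg(\pi_s+T_s^+)+\gamma k(k+1).$$

Both $\pi_s$ and $T_s^+$ are nondecreasing. Let $i$ be the number of indices with $\pi_s+T_s^+\le1/2$. Take $\tau=T_1^+$ if $i=0$, $\tau=T_k^+$ if $i=k$, and $\tau=\max\{T_i^+,\frac12-\pi_{i+1}\}$ otherwise. In each case $\tau\ge0$, and $\pi_s+\tau$ lies between $\pi_s+T_s^+$ and $1/2$ for every $s$. Unimodality gives $g(\pi_s+T_s^+)\le g(\pi_s+\tau)$. □

**Proof (Theorem 2).** We reduce from 3-SAT. Take a formula with $n$ clauses, each containing three literal occurrences. A *conflict* is a pair $(u,w)$ in which $u$ is a positive and $w$ a negative occurrence of the same variable. We may assume that the number $N$ of conflicts is positive. The formula is satisfiable if and only if one occurrence can be selected from each clause without selecting both members of a conflict.

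*Parameters.* Fix a rational $\delta\in(0,1/10)$ with $\theta+2\delta<1$, and put

$$G=\lceil\omega^2/\delta^2\rceil,\qquad\mu=\omega\,64^G,\qquad F=4N\mu.$$

Apply Lemma 2 with $\theta+\delta$ in place of $\theta$. Repeat all entries of the resulting list equally often, until the sorted list $\pi_1,\dots,\pi_k$ satisfies

$$M:=\sum_s(1-\pi_s)\ge\omega(3nF+\omega+1)/\delta.\tag{A.3}$$

Since $\alpha$ is 1-Lipschitz,

$$\sum_sg(\pi_s+\tau)\le(\alpha(\theta)+2\delta)M\qquad\text{for all }\tau\ge0.\tag{A.4}$$

Let

$$Q=M+3nF\le2M,\qquad V=Q+N\mu+\omega,\qquad m=G\lceil4Q/(\delta G)\rceil.$$

We use two variants, which differ in the following parameters.

| Variant | Price range | $\Delta$ | $\kappa_j$, for $j=1,\dots,m$ |
|---|---|---|---|
| I | $\mathbb R$ | $\delta$ | $\omega\,64^{\lceil jG/m\rceil}$ |
| II | the other two | $\delta/(8m(1+2V^4))$ | $2\Delta$ |

In both variants, set

$$c=\Big\lceil\frac{4Q}{m\Delta}\Big\rceil,\qquad K=4\sum_{j=1}^m(\Delta+\kappa_jV^4),\qquad\eta=\frac{\Delta}{100\,\omega k^2}.$$

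In Variant I, $c=1$ and $\kappa_j\le\mu$. In Variant II, $2K=\delta$. Since $Q/m\le\delta/4$, both variants satisfy

$$\kappa_j\big(Q/(m\mu)\big)^4\le\Delta/4.\tag{A.5}$$

*Network.* We first specify *nominal* link times.

- **Street.** Driver node $o_s$ holds $1-\pi_s$ drivers, for $s=1,\dots,k$. It has a link of time $\pi_s$ to *street zone* $s$. For $s>1$, it also has a link of time $0$ to $o_{s-1}$.

- **Corridor.** Link $\ell_j$ runs from $a_j$ to $a_j'$ and has time $\kappa_j(v/\mu)^4$, for $j=1,\dots,m$. For $j<m$, a *connector* $a_j'\to a_{j+1}$ has time $\Delta$. Each $a_j$ has an access link from $o_1$ of time $\omega+\pi_1-\Delta$. Each $a_j'$ has links of time $0$ to $c$ *corridor zones* of its own.

- **Clauses.** Each clause has a driver node with $3F$ drivers. Each occurrence $u$ has a *gate*, consisting of two parallel links from $u'$ to $u''$ with times $K(v/F)^4$ and $K$. The node of its clause has a link of time $0$ to $u'$. Node $u''$ has links of time $0$ to $\lceil Q/\delta\rceil$ *gate zones* of its own.

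- **Conflicts.** Each conflict $(u,w)$ has its own *origin zone* $O$ and destination node $Z$, with $\mu$ passenger trips from $O$ to $Z$. Its *gate route* uses links $O\to u'$, $u''\to w'$ and $w''\to Z$, of times $0$, $2K$ and $0$. Its *corridor route* uses links $O\to a_1$ and $a_m'\to Z$, of times $7K/2$ and $0$.

- **Hub.** Let $\Lambda$ be the sum of the times of all the links above at flow $V$. Every zone and every node $Z$ has a link to a hub, of time $L=\Lambda+Q+2K+\omega+1$. Number the street, corridor and gate zones first, then the origin zones, and then the driver nodes. The hub has a link of time $(\omega+1)i$ to the node numbered $i$.

The network is strongly connected. Corridor zones have demand $(\omega-\rho)^+$, and all other zones have demand $(1-\rho)^+$. Each street, corridor and gate zone also sends $\omega$ passenger trips to the hub over its only outgoing link. These trips serve only to make each zone's trip total cover its demand intercept.

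The *actual* time of each link is its nominal time plus $\eta(1+(v/V)^4)/(2|\mathcal A|)$. This has the BPR form with positive coefficients. Finally, let $\beta_{0,s}=0$ and $\beta_1=\beta_2=Q|\mathcal S|/\eta^2$. For fixed $\theta,\omega,\delta$, the instance is built in polynomial time.

*Equilibrium facts.* Fix any prices, and evaluate all times at the equilibrium flows. The *payoff* of a path ending in a zone is that zone's price minus the path's nominal time.

**(F1)** Every used path has nominal time within $\eta$ of the least nominal time between its endpoints.

Indeed, used paths are simple, so each link carries at most $V$. The actual time of a simple path thus exceeds its nominal time by at most $\eta$.

**(F2)** Except for a mass of at most $\eta$, every driver has payoff within $2\eta$ of the best payoff available from its origin. We call these drivers *regular* and the others *strays*.

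Indeed, the logit rule sends a mass of at most $Q|\mathcal S|e^{-\beta_2\eta}\le\eta$ to zones where $\rho_s-t_{rs}$ is more than $\eta$ below its maximum. Passing to nominal times costs another $\eta$.

**(F3)** Every conflict trip takes its gate route or its corridor route. A driver who visits the hub goes from there directly to the chosen zone.

Conflict trips avoid the hub because $L>\Lambda+\eta$. Links between gates run only from positive to negative occurrences, so no other route remains. For drivers, consider a simple path from the hub to a zone, other than the direct link. It must first enter an origin zone or a driver node, and it must end at a street, corridor or gate zone. Its first link alone exceeds the direct link by at least $\omega+1$.

**(F4)** The flow on $\ell_j$ is $z+f_j$, where $z$ is the total conflict flow on the corridor and the driver flows satisfy $\sum_jf_j\le Q$.

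By (F3), drivers enter the corridor only from $o_1$. They never use a connector, since the next access link would save at least $\Delta>\eta$.

**(F5)** If all prices lie in $[-Q,2K+\omega]$, no regular driver visits the hub.

A path through the hub has payoff at most $2K+\omega-L=-Q-\Lambda-1$. Every driver has a path with payoff at least $-Q-\Lambda$. Note that the price $P_s-x_s$ of any balanced zone lies in the stated interval.

*Step 1: the instance belongs to $\mathcal M(\theta,\omega)$.* We have $P_{\min}=1$ and $P_{\max}=\omega$. At the balancing prices, $p_s=P_s-x_s$ and (F5) applies.

A zone with no regular drivers has price at least $1-\eta\ge\theta$. This covers the origin zones.

Among the zones of any gate, one has supply at most $\delta$ and hence price at least $1-\delta$. By (F2), any zone of that gate with regular drivers has price at least $1-\delta-2\eta\ge\theta$.

For street zones, put $\tau_s=p_s-\pi_s$, so that $x_s=1-\pi_s-\tau_s$. Suppose that some $\tau_s<-\delta$. Since $3\eta(k+1)\le\delta$, some interval $(\sigma,\sigma+3\eta]\subseteq(-\delta,0]$ contains no $\tau_s$. Let $J=\{s:\tau_s\le\sigma\}$. A regular driver from $o_r$ with $r\notin J$ does not choose a zone in $J$, because zone $r$ pays over $3\eta$ more. Clause drivers cannot reach the street without the hub. Therefore

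$$\sum_{s\in J}(1-\pi_s-\tau_s)\le\sum_{s\in J}(1-\pi_s)+\eta.$$

This contradicts $\sum_{s\in J}(-\tau_s)>\delta$. Hence $p_s\ge\pi_s-\delta\ge\theta$ on the street.

A regular driver who chooses a corridor zone $h$ passes $o_1$ and could choose street zone 1 instead. Thus $p_h-(\omega+\pi_1-\Delta)\ge p_1-\pi_1-2\eta$, which gives $p_h\ge p_1\ge\theta$.

*Step 2: a satisfiable formula gives $\Pi^*\ge(\omega-2\delta)M$.* Select one occurrence from each clause, with no conflict. Set price $2K$ in the zones of the selected gates, and price $0$ in all other zones outside the corridor. Balance the corridor zones using Lemma 1(iii). Fact (F5) applies.

A clause driver can obtain payoff $K$ through the constant link of its selected gate. A hub-free path from a clause node that crosses an unselected gate either ends at price $0$ or uses a link of time $2K$. Its payoff is at most $0$.

An unselected gate therefore carries at most $N\mu+\eta\le F/2$, and its congestible link has nominal time at most $K/16$. Every conflict contains an unselected occurrence, so its gate route can be traveled in nominal time at most

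$$3K+K/16<7K/2-\eta.$$

By (F1), $z=0$.

Some $\ell_j$ now carries at most $Q/m$. By (A.5), its nominal time is at most $\Delta/4$. One of its $c$ zones receives at most $Q/(mc)+\eta\le\Delta/4+\eta$ drivers, where $\eta$ accounts for strays arriving from the hub. Being balanced, this zone offers every street driver a payoff of at least

$$(\omega-\Delta/4-\eta)-(\omega+\pi_1-\Delta)-\Delta/4=-\pi_1+\Delta/2-\eta.$$

Every regular street driver thus has payoff greater than $-\pi_1$, while street zones offer at most $-\pi_1$. All these drivers therefore choose corridor zones, at prices above $\omega-\Delta$. They are all matched, because those zones are balanced.

The remaining corridor zones have prices of at least $\omega-\eta$. So all prices are nonnegative, and in Variant II they are at most $\omega$. They are feasible and earn at least

$$(\omega-\delta)(M-\eta)\ge(\omega-2\delta)M.$$

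*Step 3: an unsatisfiable formula gives $\Pi^*\le(\alpha(\theta)+7\delta)M$.* Fix any real prices in Variant I, or any nonnegative prices in Variant II.

The $3F$ drivers of a clause must leave through its three gates, so one of these gates carries at least $F$. Since the formula is unsatisfiable, both gates of some conflict carry at least $F$.

Both links of such a gate have nominal time at least $K-\eta$. If the constant link is used, this follows from (F1). Otherwise the congestible link carries at least $F$. The gate route of this conflict thus takes at least $4K-2\eta$. By the choice of $K$, its corridor route takes at most $7K/2+K/4$. Since $K/4\ge\Delta>3\eta$, all its trips use the corridor, and

$$z\ge\mu.\tag{A.6}$$

We have $\Pi\le\sum_s\rho_s^+\min\{x_s,d_s\}$, and each term is subadditive in $x_s$. We may therefore bound the contributions of four groups of drivers separately. Call a zone *paying* if $0<\rho_s<\omega$. Only paying zones contribute, and each contributes at most $\omega^2/4$.

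(a) *Strays and clause drivers* contribute at most $\omega(3nF+\eta)$.

(b) *Regular street drivers who visit the hub.* By (F2) and (F3), any two zones they choose have values of $\rho_i-(\omega+1)i$ within $2\eta$ of each other. For distinct paying zones, these values differ by more than $1$. The group therefore uses at most one paying zone and contributes at most $\omega^2/4$.

(c) *Other regular street drivers who choose street zones.* Their flows satisfy Lemma 3 with $\gamma=2\eta$. By (A.4), they contribute at most $(\alpha(\theta)+2\delta)M+2\eta k(k+1)$.

(d) *Other regular street drivers who choose corridor zones.* In Variant II, (A.6) makes the nominal time of every $\ell_j$ at least $2\Delta$. A paying corridor zone then offers less than $-\pi_1-\Delta$. Street zone 1 offers at least $-\pi_1$, because its price is nonnegative. The group contributes nothing.

In Variant I, each $\ell_j$ serves one zone. At most $Q/\mu$ links have $f_j>\mu$, and their zones contribute at most $\omega^2Q/(4\mu)\le\delta Q$.

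Every other corridor link $\ell_j$ has flow in $[z,2z]$. Its nominal time lies in $[\kappa_j\zeta,16\kappa_j\zeta]$, where $\zeta=(z/\mu)^4\ge1$. Distinct values of $\kappa_j$ differ by a factor of at least 64, so the corresponding times differ by at least $48\omega$. By (F2), however, the links to two paying zones chosen by this group have times within $\omega+2\eta$. The paying zones that the group uses on these links therefore share one value of $\kappa_j$. Their number is at most

$$m/G\le4\delta Q/\omega^2+1.$$

Altogether, group (d) contributes at most $2\delta Q+\omega^2/4$.

Now add the four bounds. Using $Q\le2M$, $\omega\eta+2\eta k(k+1)\le1$ and (A.3),

$$\Pi\le(\alpha(\theta)+6\delta)M+3\omega nF+\omega^2/2+1\le(\alpha(\theta)+7\delta)M.$$

*Step 4: conclusion.* Choose $\delta$ small enough that

$$(\alpha(\theta)/\omega+\varepsilon)(\omega-2\delta)>\alpha(\theta)+8\delta.$$

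Suppose that an algorithm with the stated guarantee exists. By Step 1, the guarantee applies to our instance. By Step 2, its prices earn more than $(\alpha(\theta)+8\delta)M$ if the formula is satisfiable. By Step 3, they earn at most $(\alpha(\theta)+7\delta)M$ otherwise. Lemma 1(iv) lets us evaluate their revenue within $\delta M/3$, which decides 3-SAT in polynomial time. □

**Proof (Corollary 1).** Use the same construction with $\omega=1$, $k=1$ and $\pi_1=1/2$, but place $M=(3nF+2)/\delta$ drivers at $o_1$. Facts (F1)–(F5) and Step 2 are unchanged, so a satisfiable formula gives $\Pi^*\ge(1-2\delta)M$.

In Step 3, only group (c) changes. It uses a single zone and contributes at most $1/4$. An unsatisfiable formula therefore gives

$$\Pi^*\le3nF+\eta+3/4+2\delta Q\le5\delta M.$$

Since $\delta$ can be any sufficiently small positive rational, the argument of Step 4 rules out every constant ratio. □
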